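\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{booktabs,tabularx,parskip}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,numberwithin=section]{lemma}
\declaretheorem[name=Proposition,numberwithin=section]{proposition}
\declaretheorem[name=Corollary,numberwithin=section]{corollary}
\declaretheorem[name=Remark,numberwithin=section,style=definition]{remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}

\title{Euler Chains for a Short Proof of Convergence\\ in Discrete Beckmann Transport Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Beckmann Transport Models rest on a theorem of Tang and Wang: a time-independent flow takes almost every noise sample to a vertex of the simplex in finite time and keeps it there. Existing proofs track the volume of a set of trajectories. This needs a differentiable flow and separate arguments at infinity, in the bulk and near the vertices. We replace all three arguments by one inequality, obtained by differentiating the cost of the cheapest Euler scheme to a vertex along the interpolant. The proof uses neither regularity of the velocity nor decay of the prior, and it yields absorbed trajectories for every continuous positive prior density. The remaining clause of the theorem describes the approach to a vertex. It follows from a change of variables when the approach speed is bounded, as the original definition takes it to be, and we show that it can fail otherwise. When trajectories are unique, the same argument bounds the mean hitting time by one and identifies the law of the endpoint.
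\end{abstract}

\section{Introduction}

Flow matching \cite{albergo,lipman,liu} generates data by integrating a velocity field that depends on time. If time is withheld from the regression, the result is an \emph{autonomous} field $b$, and for singular targets its flow still carries noise to data \cite{lee}. Tang and Wang \cite{tang} use this flow for one-step language generation, with the data placed on the vertices of a product of simplices. Their sampler learns the endpoint of the flow, and their main result \cite[Theorem 3.1]{tang} says that this endpoint exists and is reached in finite time.

The difficulty is to exclude a positive mass of trajectories that never arrive. The proofs in \cite{lee,tang} split space into three regions. They rule out escape to infinity, use expansion of volume to rule out trapping in a compact region, and expand $b$ near the target to obtain capture. The middle step differentiates the flow with respect to its starting point. The theorem, however, assumes only a continuous positive prior density, and for such a prior $b$ need not even be locally bounded.

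We work with the hitting time $\tau$ instead. It drops at unit rate along the flow, so formally $b\cdot\nabla\tau=-1$. The interpolant $I_t$ reaches the data in unit time and has conditional mean velocity $b$. This suggests
\begin{equation}\label{eq:formal}
\E\,\tau(x_0)=\E[\tau(I_0)-\tau(I_1)]=-\E[\dot I_t\cdot\nabla\tau(I_t)]=-\E[(b\cdot\nabla\tau)(I_t)]=1.
\end{equation}
The computation is only a guide, since $\tau$ is not yet known to be finite. It becomes a proof once $\tau$ is replaced by the cost of the cheapest \textbf{Euler chain} to a vertex, a function that is Lipschitz by construction.

The paper makes three \textbf{contributions}:
\begin{enumerate}
\item \textbf{One Global Argument:} Absorption, convergence and finite hitting time follow together from a single inequality. We need no far-field estimate, Jacobian, Gr\"onwall argument or expansion at the vertices for them.
\item \textbf{Precise Hypotheses:} That argument assumes nothing about the smoothness or tails of the prior. The clause on the approach to a vertex needs the bound $\kappa_+<\infty$ that \cite{tang} includes when defining the approach speed. We prove the clause under this bound and disprove it without.
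\item \textbf{Mean Hitting Time and Endpoint Law:} When trajectories are unique, a few more lines show that $\E\,\tau\le1$ and that the endpoint has the data distribution.
\end{enumerate}
The full proof of the theorem occupies App.~\ref{app:averaging}--\ref{app:local}. App.~\ref{app:related} compares it with earlier proofs and credits the ideas it borrows.

\section{Preliminaries}

\paragraph{Interpolants on the Simplex}
Fix a vocabulary size $V\ge2$ and a length $L\ge1$, and put $d=VL$. The points $e$ of $M_1=\{e_1,\dots,e_V\}^L\subset\R^d$ are called vertices. The data law is $\mu_1=\sum_ep_e\delta_e$ with all $p_e>0$, and the prior $\mu_0$ has a continuous density $\rho>0$. For independent $x_0\sim\mu_0$, $x_1\sim\mu_1$ and $t\sim\mathcal U[0,1]$, let
\[
I_t=\alpha_tx_0+(1-\alpha_t)x_1,\qquad \alpha_t=(1-t)^a,\quad a\ge1.
\]
The linear interpolant is the case $a=1$. Given $t<1$ and $x_1=e$, the point $I_t$ has density $\rho^e_t(x)=\alpha_t^{-d}\rho(e+(x-e)/\alpha_t)$ and velocity $\dot I_t=\frac a{1-t}(e-I_t)$.

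\paragraph{The Autonomous Field}
By Bayes' rule, the field $b(x)=\E[\dot I_t\mid I_t=x]$ is
\begin{equation}\label{eq:field}
b=\frac j\nu=\frac{\sum_ep_ej_e}{\sum_ep_e\nu_e},\qquad
\nu_e(x)=\int_0^1\rho^e_t(x)\,dt,\qquad
j_e(x)=\int_0^1\frac{a\,(e-x)}{1-t}\,\rho^e_t(x)\,dt.
\end{equation}
Here $\nu>0$ is the density of $I_t$ at the random time $t$, and we use the same letter for this probability measure. The interpolant runs once along a segment, so for every ball $K$,
\[
\int_K\sum_ep_e|j_e|\,dx=\E\big[\one_K(I_t)|\dot I_t|\big]\le\operatorname{diam}K.
\]
Thus the integrals $j_e$ can diverge only on a null set, where we put $b=0$. It also follows that $b\in L^1(K,\nu)$ and, by Fubini's theorem, that
\begin{equation}\label{eq:tower}
\E\big[\one_K(I_t)\,\dot I_t\cdot F(I_t)\big]=\int_Kb\cdot F\,d\nu\qquad\text{for bounded Borel }F.
\end{equation}
At a vertex, $\nu_e(e)=\rho(e)\int_0^1\alpha_t^{-d}dt=\infty$. Hence $b=0$ on $M_1$.

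\paragraph{Trajectories}
A \emph{trajectory} from $x$ is a solution of $\dot X_s=b(X_s)$ in integral form: $X_s=x+\int_0^sb(X_\sigma)\,d\sigma$ for all $s\ge0$. Its hitting time is $\tau=\inf\{s:X_s\in M_1\}$.

\paragraph{Approach Speed}
For a vertex $e$ and a unit vector $\omega$, let
\[
\kappa_e(\omega)=\frac{N_e(\omega)}{D_e(\omega)},\qquad
N_e(\omega)=\int_0^\infty v^{d-1}\rho(e+v\omega)\,dv,\qquad
D_e(\omega)=\int_0^\infty v^{d-2}\rho(e+v\omega)\,dv.
\]
Write $\kappa_-$ and $\kappa_+$ for the infimum and supremum of $\kappa_e(\omega)$ over $e$ and $\omega$. The definition in \cite[App.~C.5]{tang} takes for granted that
\begin{equation}\label{eq:B}
\text{these integrals are finite and }\kappa_+<\infty.\tag{B}
\end{equation}
This holds if $\rho(x)=O(|x|^{-d-\eta})$ for some $\eta>0$. In particular it holds for Gaussian priors and under the exponential decay assumed in \cite[App.~C.3--C.4]{tang}.

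\paragraph{Standard Tools}
Besides basic integration theory and the Arzel\`a--Ascoli theorem, we use two textbook facts. By Rademacher's theorem, a Lipschitz function on a ball is differentiable almost everywhere. By the Vitali--Carath\'eodory theorem \cite[Theorem 2.25]{rudin}, if $f:K\to[0,\infty)$ is Borel on a closed ball $K$ and $\int_Kf\,d\nu<c$, then there is a lower semicontinuous $\tilde f:K\to[0,\infty]$ with $\tilde f\ge f$ everywhere and $\int_K\tilde f\,d\nu<c$.

\section{Absorption at the Vertices}

\subsection{The Convergence Theorem}

\begin{restatable}[Finite-time absorption]{theorem}{mainthm}\label{thm:main}
Let $\rho$ be continuous and strictly positive, and let $a\ge1$. From $\mu_0$-a.e.\ $x_0$ there is a trajectory $X_s(x_0)$ with the following properties.
\begin{enumerate}
\item[(i)] \textbf{Absorption:} it is constant after any time at which it lies in $M_1$.
\item[(ii)] \textbf{Convergence:} it tends to a vertex $x^\star(x_0)$ as $s\to\infty$.
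\item[(iii)] \textbf{Finite hitting time:} $\tau(x_0)<\infty$.
\end{enumerate}
Under \eqref{eq:B}, property (i) holds for every trajectory from every point, and for $a=1$ we also have:
\begin{enumerate}
\item[(iv)] \textbf{Approach to a vertex:} $b(e)=0$, while $b(e+r\omega)\to-\kappa_e(\omega)\omega$ uniformly in $\omega$ as $r\downarrow0$, and $\kappa_->0$. There is a radius $r_1>0$ such that every trajectory satisfies $\tau\le t_{\mathrm{entry}}+2r_1/\kappa_-$, where $t_{\mathrm{entry}}$ is its first time within distance $r_1$ of $M_1$.
\end{enumerate}
\end{restatable}

This is Theorem 3.1 of \cite{tang}, with its third item split into (iii) and (iv), and with (iii) extended to all $a\ge1$. Two points of the formulation need comment.

First, \cite{tang} speaks of \emph{the} flow, and so presupposes that trajectories exist and are unique. We prove existence. Wherever uniqueness holds, our trajectory is that flow, so (i)--(iii) give the original assertions. If a point has several trajectories, we do not claim that all of them arrive. For a Gaussian prior, differentiation under the integrals in \eqref{eq:field} shows that $b$ is smooth off $M_1$. Trajectories are then unique, by the Picard--Lindel\"of theorem before $\tau$ and by absorption afterwards.

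Second, \eqref{eq:B} appears in the proof in \cite{tang} but not in the statement. It does not follow from the stated hypotheses, and without it the limit in (iv) is false (App.~\ref{app:example}).

\begin{restatable}[Continuity and positivity do not give the radial limit]{proposition}{counterex}\label{prop:example}
For $V=2$ and $L=a=1$ there is a smooth density $\rho>0$, with all $N_e(\omega)$ and $D_e(\omega)$ finite, such that $b(e+r\omega)$ is unbounded as $r\downarrow0$ for some vertex $e$ and direction $\omega$.
\end{restatable}

\subsection{Averaging Along the Interpolant}

The rigorous form of \eqref{eq:formal} is the following inequality, proved in App.~\ref{app:averaging}.

\begin{restatable}[Averaging inequality]{lemma}{averaging}\label{lem:avg}
Let $K\supset M_1$ be a closed ball and let $u:K\to[0,\infty)$ be Lipschitz. Then
\[
\int_Ku\,d\mu_0\le\int u\,d\mu_1-\int_Kb\cdot\nabla u\,d\nu.
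\]
\end{restatable}

Interpolants can enter $K$ but cannot leave it, which is why nothing has to be known about $b$ at infinity. In App.~\ref{app:hitting} we take for $u$ the least cost of reaching $M_1$ by Euler steps, where elapsed time is charged at a rate close to one on average and errors are charged at rate $k$. The lemma bounds the mean cost independently of $k$. As $k\to\infty$ the errors must vanish while the time stays bounded, and the limit is a trajectory that hits $M_1$.

\begin{remark}[A shortcut for smooth fields]\label{rem:smooth}
In the setting of the earlier proofs, even the chains can be skipped. Let $a=1$, assume \eqref{eq:B}, and let $b$ be locally Lipschitz off $M_1$. Since $b(x)$ is a nonnegative combination of the vectors $e-x$, no trajectory leaves $K$. The points of $K$ whose trajectories keep distance at least $r_1$ from $M_1$ form a compact, forward invariant set $S$. All other points of $K$ are absorbed by (iv), whose proof is independent of (i)--(iii). Suppose $S\ne\emptyset$, put $\delta=\operatorname{dist}(\cdot,S)$, and let $\Lambda$ be a Lipschitz constant of $b$ on $\{\delta\le r_1/2\}$. For $x$ in this set with nearest point $y\in S$,
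\[
\delta(x+hb(x))\le|x+hb(x)-X_h(y)|\le(1+\Lambda h)\,\delta(x)+o(h)\qquad(h\downarrow0).
\]
Lemma \ref{lem:avg} with $u=(1-\delta/\varepsilon)_+$ and $\varepsilon<r_1/2$ now gives $\mu_0(S)\le\Lambda\,\nu(0<\delta\le\varepsilon)$, which tends to $0$ with $\varepsilon$.
\end{remark}

\subsection{The Endpoint Map}

The map learned in \cite{tang} is $T(x_0)=x^\star(x_0)$. Charging the chains a fee for ending at a given vertex determines its law (App.~\ref{app:map}). For smooth, rapidly decaying priors, that law was identified by Lee et al.\ \cite[Proposition 1]{lee}.

\begin{restatable}[Mean hitting time and exact transport]{corollary}{transport}\label{cor:map}
If the trajectory from $\mu_0$-a.e.\ point is unique, then $\E\,\tau(x_0)\le1$ and $T_\#\mu_0=\mu_1$.
\end{restatable}

In particular, the fraction of samples still unabsorbed at time $s$ is at most $1/s$, whatever the vocabulary, the length and the data law.

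\section{Conclusion}

The autonomous flow reaches the vertices because the interpolant does, and because a Lipschitz function decreases at the same mean rate along $b$ as along the interpolant. One choice of that function proves absorption, convergence and finiteness of the hitting time, with no assumption on the tails or smoothness of the prior. A bound on the approach speed then gives the local picture at each vertex.

\begin{thebibliography}{99}
\bibitem{albergo} M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.
\bibitem{cdc} \emph{Almost global finite-time stability of invariant sets.} Paper at the 57th IEEE Conference on Decision and Control, 2018. Record in the Aalborg University research portal.
\bibitem{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
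\bibitem{eb} S.~Eriksson-Bique. Density of Lipschitz functions in energy. arXiv:2012.01892, 2020.
\bibitem{fp} A.~Fathi and P.~Pageault. Aubry--Mather theory for homeomorphisms. \emph{Ergodic Theory Dynam. Systems} 35, 2015.
\bibitem{lee} C.-K. Lee, F.~Coeurdoux, Y.~Chen, S.~Tang, P.~Potaptchik, Y.~Du, M.~S. Albergo and E.~Vanden-Eijnden. Beckmann Transport Models: From autonomous flows to one-step maps. arXiv:2608.01692, 2026.
\bibitem{lin} J.~Lin, M.~Drieux, J.~Y. Huang, S.~Dandapanthula and N.~M. Boffi. Equilibrium Flow Maps. arXiv:2612.10110, 2026.
\bibitem{lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem{liu} X.~Liu, C.~Gong and Q.~Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.
\bibitem{rantzer} A.~Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems Control Lett.} 42:161--168, 2001.
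\bibitem{rudin} W.~Rudin. \emph{Real and Complex Analysis}. 3rd ed., McGraw-Hill, 1987.
\bibitem{santambrogio} F.~Santambrogio. A Dacorogna--Moser approach to flow decomposition and minimal flow problems. arXiv:1310.2738, 2013.
\bibitem{smirnov} S.~K. Smirnov. Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows. \emph{St. Petersburg Math. J.} 5:841--867, 1994.
\bibitem{tang} S.~Tang and S.~Wang. Discrete Beckmann Transport Models for one-step language modeling and reasoning. arXiv:2609.15903, 2026.
\bibitem{unneberg} U.~Unneberg, S.~Wang, C.-K. Lee, F.~Berg, B.~Kozinsky, Y.~Du, M.~S. Albergo and E.~Vanden-Eijnden. Scalable Beckmann Maps improve one-step generation. arXiv:2611.28286, 2026.
\bibitem{vinter} R.~Vinter. Convex duality and nonlinear optimal control. \emph{SIAM J. Control Optim.} 31:518--538, 1993.
\end{thebibliography}

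\appendix

\section{Related Work}\label{app:related}

\subsection{Convergence of Autonomous Flows}
Lee et al.\ \cite{lee} prove finite-time arrival and exact transport for smooth, rapidly decaying priors and targets on a manifold of codimension at least two. Their argument combines the divergence condition $\nabla\cdot(\nu b)=\mu_0-\mu_1$ with volume expansion, absence of flux at infinity and inward pointing near the target. The later papers \cite{lin,unneberg} build on that result. Tang and Wang \cite{tang} follow a similar plan on the simplex, and Table \ref{tab:compare} sets their proof beside the present one. Volume expansion is also the mechanism of Rantzer's dual Lyapunov theorem \cite{rantzer}, and the link between an integrable density and finite-time arrival appears in \cite{cdc}.

Two of our ingredients come from this line of work. Lemma \ref{lem:avg} is a one-sided, local, weak form of the divergence condition of \cite{lee}. The change of variables and the radial inequality in App.~\ref{app:local} are those of \cite[App.~C.5]{tang}, rederived so that they use only \eqref{eq:B}. The simplification lies in the global argument.

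\begin{table}[ht]
\centering\small
\caption{\textbf{Ingredients of the two proofs of (i)--(iii).}}\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
 & \textbf{Tang and Wang} & \textbf{This paper}\\
\midrule
Regularity & $b\in C^1$ and a flow of diffeomorphisms & $b$ locally $\nu$-integrable\\
Mass balance & Pointwise divergence condition & Chain rule along $I_t$\\
At infinity & Asymptotics of $b$ and a trapping ball & Not needed\\
In the bulk & Jacobian of the flow, two-sided bounds on $\nu$, Gr\"onwall's inequality & One Lipschitz cost and a limit of Euler schemes\\
At the vertices & Expansion of $b$ and local capture & $b(e)=0$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Rough Fields and Chains}
It is classical that a divergence constraint forces a rough field to have integral curves. See Smirnov's decomposition \cite{smirnov,santambrogio} and the superposition principle \cite[Theorem 8.2.1]{ags}. Those results construct a measure on paths. We need only one path per point, and we do not use them.

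The devices in App.~\ref{app:hitting} also have precedents. Pairing an occupation measure with a subsolution of a Hamilton--Jacobi equation is the duality of optimal control \cite{vinter}. Fathi and Pageault \cite{fp} build Lipschitz Lyapunov functions by summing the jumps of pseudo-orbits. Eriksson-Bique \cite{eb} takes infima over discrete paths and passes to limit curves against a lower semicontinuous weight. Our last step adapts the Euler polygon proof of Peano's theorem.

\section{Theoretical Results}

Apps.~\ref{app:averaging}--\ref{app:local} prove Theorem \ref{thm:main}. The last two subsections give the counterexample and the corollary, and the theorem does not depend on them.

\subsection{The Averaging Inequality}\label{app:averaging}
\averaging*

\begin{proof}
The ball $K$ is convex and contains $x_1$. So $\{t:I_t\in K\}$ is an interval $[t_0,1]$, with $t_0=0$ if $x_0\in K$. Since $u\ge0$,
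\[
\one_K(x_0)\,u(x_0)\le u(I_{t_0})=u(x_1)-\int_{t_0}^1\frac d{dt}u(I_t)\,dt.
\]
The function $u$ is differentiable a.e.\ and $I_t$ has a density. Hence, almost surely, the integrand equals $\dot I_t\cdot\nabla u(I_t)$ for a.e.\ $t\in[t_0,1]$. Take expectations and apply \eqref{eq:tower}.
\end{proof}

\subsection{Reaching a Vertex in Finite Time}\label{app:hitting}
\mainthm*

\begin{proof}[Proof of (i)--(iii)]
Fix a closed ball $K\supset M_1$ and $\varepsilon>0$. Countably many such balls cover $\R^d$, so it is enough to treat $\mu_0$-a.e.\ $x\in K$.

\textbf{Step 1: A price for time.} We make time expensive where $b$ is irregular. Since $b\in L^1(K,\nu)$ and $\nu(M_1)=0$, there are continuous fields $b_n$ on $K$, vanishing on $M_1$, with $\int_Kn|b-b_n|\,d\nu<\varepsilon2^{-n}$ for $n\ge1$. Choose lower semicontinuous $g_n\ge n|b-b_n|$ obeying the same integral bound. Put $g=0$ on $M_1$ and $g=1+\sum_ng_n$ elsewhere. Then $g$ is lower semicontinuous and
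\begin{equation}\label{eq:g}
\int_Kg\,d\nu\le1+\varepsilon,\qquad g\ge1\ \text{ off }M_1,\qquad |b-b_n|\le g/n\ \text{ on all of }K.
\end{equation}

\textbf{Step 2: The cheapest chain.} For an integer $k\ge1$, a \emph{$k$-chain} from $x$ consists of points $x=y_0,\dots,y_m$ of $K$, with $m\ge0$ and $y_m\in M_1$, and step sizes $h_0,\dots,h_{m-1}\in[0,1/k]$. With the convention $0\cdot\infty=0$, its cost is
\[
\sum_{i<m}\Big(h_i\,g(y_i)+k\,\big|y_{i+1}-y_i-h_ib(y_i)\big|\Big).
\]
Let $u_k(x)$ be the infimum of these costs. It is nonnegative, vanishes on $M_1$ and is nondecreasing in $k$. Adding a step to the front of a chain gives
\begin{equation}\label{eq:step}
u_k(x)\le hg(x)+k\,|y-x-hb(x)|+u_k(y)\qquad(x,y\in K,\ 0\le h\le1/k).
\end{equation}
Taking $h=0$ shows that $u_k$ is finite and $k$-Lipschitz. Taking $y=x+hb(x)$ and $h\downarrow0$ shows that $-b\cdot\nabla u_k\le g$ at every interior point where $u_k$ is differentiable. By Lemma \ref{lem:avg} and monotone convergence, $U=\sup_ku_k$ satisfies
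\begin{equation}\label{eq:U}
\int_KU\,d\mu_0\le\int_Kg\,d\nu\le1+\varepsilon.
\end{equation}
So $U(x)<\infty$ for $\mu_0$-a.e.\ $x\in K$.

\textbf{Step 3: Chains converge to a trajectory.} Let $U(x)<C<\infty$. For each $k$ choose a $k$-chain from $x$ of cost less than $C$. Let $Y^k$ be the step function that spends time $h_i$ at each $y_i$ in turn and then stays at $y_m$. Put $Z^k_s=x+\int_0^sb(Y^k_\sigma)\,d\sigma$. We have $\int_0^\infty g(Y^k_s)\,ds\le C$, so \eqref{eq:g} gives
\[
|Z^k_{s+h}-Z^k_s|\le w(h):=\inf_n\Big(h\max_K|b_n|+\frac Cn\Big),
\]
and $w(h)\to0$ as $h\downarrow0$. The errors of the chain sum to at most $C/k$, so telescoping gives $|Y^k_s-Z^k_s|\le C/k+w(1/k)$ for all $s$.

By Arzel\`a--Ascoli, along a subsequence both $Z^k$ and $Y^k$ converge locally uniformly to a continuous curve $X$ in $K$. Lower semicontinuity and Fatou's lemma give $\int_0^\infty g(X_s)\,ds\le C$. Using \eqref{eq:g} again,
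\[
\int_0^s|b(Y^k_\sigma)-b(X_\sigma)|\,d\sigma\le\int_0^s|b_n(Y^k_\sigma)-b_n(X_\sigma)|\,d\sigma+\frac{2C}n.
\]
Let $k\to\infty$ and then $n\to\infty$. This yields $X_s=x+\int_0^sb(X_\sigma)\,d\sigma$, so $X$ is a trajectory.

Since $g\ge1$ off $M_1$, the curve $X$ spends time at most $C$ outside $M_1$. Hence $\tau\le C$. Since $b=0$ on $M_1$, the stopped curve $s\mapsto X_{\min(s,\tau)}$ is also a trajectory, and it satisfies (i)--(iii).
\end{proof}

\subsection{The Field Near a Vertex}\label{app:local}

\begin{proof}[Proof of the assertions under \eqref{eq:B}]
\textbf{Bounds on the speed.} Integrating over $v\in[0,1]$ bounds $N_e$ and $D_e$ below by a positive constant. The range $v\ge2\kappa_+$ contributes at most $N_e/(2\kappa_+)\le D_e/2$ to $D_e$. Therefore $D_e\le2\int_0^{2\kappa_+}v^{d-2}\rho(e+v\omega)\,dv$. So $D_e$ and $N_e\le\kappa_+D_e$ are bounded above uniformly in $\omega$, and $\kappa_->0$.

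\textbf{Radial limit.} For $x=e+r\omega$ with $r>0$, substitute $v=r/\alpha_t$ in \eqref{eq:field}:
\begin{equation}\label{eq:rays}
\begin{aligned}
j_e(x)&=-r^{1-d}\,\omega\int_r^\infty v^{d-1}\rho(e+v\omega)\,dv&&\text{for all }a\ge1,\\
\nu_e(x)&=r^{1-d}\int_r^\infty v^{d-2}\rho(e+v\omega)\,dv&&\text{for }a=1.
\end{aligned}
\end{equation}
For every $a$ we have $\nu_e\le|j_e|/r$, because $a/(1-t)\ge1$. Thus $j_e$ and $\nu_e$ are bounded outside any neighborhood of $e$. As $j_e(e)=0$, the current $j$ is finite everywhere, and $b(e)=0$ is the value of the ratio in \eqref{eq:field} itself. Near $e$ the other vertices contribute $O(1)$ to $j$ and $\nu$. Since $d\ge2$, uniformly in $\omega$ as $r\downarrow0$,
\[
r^{d-1}j(x)\to-p_eN_e(\omega)\,\omega,\qquad\text{and for }a=1,\quad r^{d-1}\nu(x)\to p_eD_e(\omega).
\]
Dividing gives the limit in (iv).

\textbf{Capture.} By these limits there is $r_1>0$ such that, for all $e$, $\omega$ and $0<r<2r_1$, the radial velocity $\omega\cdot b(e+r\omega)$ is negative, and is at most $-\kappa_-/2$ if $a=1$. Along any trajectory, $R(s)=|X_s-e|$ is locally absolutely continuous, and its derivative equals this radial velocity a.e.\ on $\{R>0\}$. So $R$ cannot cross any subinterval of $(0,2r_1)$ upwards, and it is nonincreasing once $R\le r_1$. In particular it never leaves $0$, which is (i) for every trajectory. If $a=1$, it falls from a value at most $r_1$ to $0$ within time $2r_1/\kappa_-$.
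\end{proof}

\subsection{A Prior Without a Radial Limit}\label{app:example}
\counterex*

\begin{proof}
Let $e,e'\in\R^2$ be the two vertices and let $\omega$ be a unit vector orthogonal to $e-e'$. For $n\ge2$ put
\[
q_n=e+\omega/n,\qquad z_n=e'+n(q_n-e')=e'+n(e-e')+\omega.
\]
Take a nonzero smooth radial function $\psi\ge0$ supported in the unit disc, and let
\[
\rho(x)\ \propto\ \exp(-|x|^2)+\sum_{n\ge2}8^n\,\psi\big(4^n(x-z_n)\big).
\]
The sum is locally finite and the $n$th bump has mass proportional to $2^{-n}$, so this defines a smooth positive density. The bumps lie in a strip parallel to the line $ee'$ and at positive distance from it. A ray from a vertex meets that strip in a bounded set, so all ray integrals are finite.

The ray from $e$ through $q_n$ misses every bump. By \eqref{eq:rays}, $\nu_e(q_n)$ and $j_e(q_n)$ are $O(n)$. The ray from $e'$ through $q_n$ passes through $z_n$. It misses the other bumps, because for $m\ne n$ its distance from $z_m$ is
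\[
\frac{|m-n|}{\sqrt{n^2+1/2}}\ge\frac1{m+2}>4^{-m}.
\]
Along this ray the $n$th bump has integral $c2^n$, with $c>0$ fixed. It is centered at distance $n\ell_n$ from $e'$, where $\ell_n=|q_n-e'|\to\sqrt2$. Hence \eqref{eq:rays} gives
\[
\nu_{e'}(q_n)=c2^n/\ell_n+O(1),\qquad |j_{e'}(q_n)|=cn2^n+O(1).
\]
It follows that $|b(e+\omega/n)|\sim\sqrt2\,n$.
\end{proof}

\subsection{Mean Hitting Time and Endpoint Law}\label{app:map}
\transport*

\begin{proof}
The trajectories form a Borel subset of $C([0,\infty),\R^d)$. Up to null sets, $\{\tau\le s\}$ and $\{T=e\}$ are therefore projections of Borel sets, so they are measurable. By uniqueness, Step 3 of App.~\ref{app:hitting} gives $\tau\le U$ a.e.\ on $K$. Letting $\varepsilon\downarrow0$ and $K\uparrow\R^d$ in \eqref{eq:U} yields $\E\,\tau\le1$.

Now fix a vertex $e$ and $\lambda>0$, and add $\lambda$ to the cost of every chain that ends at $e$. Inequality \eqref{eq:step} still holds, and $u_k\le\lambda\one_{\{e\}}$ on $M_1$. So Lemma \ref{lem:avg} gives $\int_KU\,d\mu_0\le\lambda p_e+1+\varepsilon$.

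Suppose that $U(x)<\lambda$ and run Step 3 with $C=\lambda$. The chosen chains end in $M_1\setminus\{e\}$. Setting $h_i=0$ whenever $y_i\in M_1$ leaves their costs unchanged and makes their durations at most $\lambda$. The limit trajectory then lies in $M_1\setminus\{e\}$ for all $s\ge\lambda$, so by uniqueness $T(x)\ne e$ for a.e.\ such $x$. Markov's inequality gives
\[
\mu_0\big(K\cap\{T=e\}\big)\le p_e+\frac{1+\varepsilon}\lambda.
\]
Let $\lambda\to\infty$ and $K\uparrow\R^d$ to get $\mu_0(T=e)\le p_e$. Both sides sum to one over $e\in M_1$, so equality holds.
\end{proof}

\end{document}
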